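# Limits of Low Computation for Simultaneous Cheap Bootstrap Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

The cheap bootstrap can cover one parameter with a single resample, even in high dimension. We study its cost when $m$ parameters must be covered simultaneously, each by a common multiple of its own resample standard error. In the Gaussian limit model, let $w$ be the expected maximum of the absolute standardized errors, and let $B$ be the number of resamples. Suppose $w\to\infty$ and $B/w^2\to\gamma$. We prove that, for **every** correlation structure, the intervals are asymptotically wider than the known-variance intervals by a factor of at least $\sqrt{\gamma(e^{1/\gamma}-1)}$. Gordon's inequality gives the upper bound $\sqrt{\gamma/(\gamma-1)}$ for $\gamma>1$, and both bounds are attained. Full efficiency therefore holds if and only if $B/w^2\to\infty$. The conclusions extend to Efron's resampling for smooth, nondegenerate functions of a $p$-dimensional sub-Gaussian mean, when $(\log m)^{10}$ and $p\log m$ are of smaller order than the sample size.

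## 1 Introduction

Each bootstrap resample requires a new model fit, which is expensive in large problems. The cheap bootstrap of Lam (2022) reduces this expense by pairing a crude standard error with a Student critical value. Lam and Liu (2023) give finite-sample coverage bounds for it. They show that one resample suffices for a smooth function of a $p$-dimensional mean when $p=o(n)$, where $n$ is the sample size.

Their guarantees concern one target at a time, although their experiments produce thousands of intervals from the same resamples. Joint coverage can be far more costly. For 9000 independent Gaussian estimates, the 95% simultaneous critical value is 4.54 with known variances, about 419 with two resamples, and about $1.1\times10^5$ with one. Dependence lowers the known-variance critical value, and one might hope that suitable dependence also removes this gap. We ask: *For a given correlation structure, how many resamples do simultaneous cheap bootstrap intervals need?*

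The order of the answer is $w^2$, where $w$ is the expected maximum of the absolute standardized errors. There are three parts to this result.

**A Lower Bound for Every Correlation Matrix.** In the Gaussian limit model, we prove a non-asymptotic inequality between the maximum of Student statistics and the maximum of the underlying normals. Its constants depend neither on the number of targets nor on their correlations.

**The Sharp Range of the Width Inflation.** In the same model, as $w\to\infty$, we determine the smallest and largest possible inflation at each limiting value of $B/w^2$. Independent targets are the *most favorable* case. The family of all linear combinations of a vector is the least favorable.

**Finite-Sample Bounds Explicit in $m$, $p$, $n$ and $B$.** We transfer these results to Efron's resampling in the sub-Gaussian function-of-mean model of Lam and Liu. The number of targets can be exponential in a power of $n$, and the approximation error is uniform in $B$. For linear functions, $p$ is unrestricted.

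*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max(x,0)$. The symbols $t_B$ and $\chi^2_B$ denote Student and chi-square variables with $B$ degrees of freedom. The level $\alpha\in(0,1)$ is fixed.

## 2 Background on Simultaneous Bootstrap Intervals

Let $\hat\psi_j$ estimate $\psi_j$, $j=1,\dots,m$, from $n$ i.i.d. observations. Draw $B$ independent resamples of size $n$ with replacement, and let $\hat\psi_j^{*b}$ be the estimates from resample $b$. The simultaneous cheap bootstrap intervals are

$$
\hat\psi_j\pm tS_j,\qquad S_j^2=\frac1B\sum_{b=1}^B(\hat\psi_j^{*b}-\hat\psi_j)^2,\qquad j=1,\dots,m. \tag{1}
$$

For fixed $m$ and $B$, a joint central limit theorem and its bootstrap counterpart lead to the following *Gaussian model*. Let $\sigma_j^2>0$ be the asymptotic variances. Write the asymptotic correlation matrix as $R=(\theta_j^\top\theta_k)$, with unit vectors $\theta_j\in\mathbb R^d$. The model is

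$$
\frac{\sqrt n(\hat\psi_j-\psi_j)}{\sigma_j}=\theta_j^\top\xi,\qquad
\frac{\sqrt n(\hat\psi_j^{*b}-\hat\psi_j)}{\sigma_j}=(G\theta_j)_b, \tag{2}
$$

where all entries of $\xi\in\mathbb R^d$ and $G\in\mathbb R^{B\times d}$ are independent standard normals. Define

$$
Z_{\max}=\max_j|\theta_j^\top\xi|,\qquad
T_{\max}=\max_j\frac{\sqrt B\,|\theta_j^\top\xi|}{\|G\theta_j\|},\qquad
M(\lambda)=\max_j\{|\theta_j^\top\xi|-\lambda\|G\theta_j\|\}.
$$

In this model, all the intervals (1) cover exactly when $T_{\max}\le t$, or equivalently when $M(t/\sqrt B)\le0$.

Put $w=EZ_{\max}\le\sqrt{2\log(2m)}$. Let $c_B$ and $c_\infty$ be the $(1-\alpha)$-quantiles of $T_{\max}$ and $Z_{\max}$. Gaussian concentration gives

$$
P(Z_{\max}<w-u)\le e^{-u^2/2},\qquad P(Z_{\max}>w+u)\le e^{-u^2/2},\qquad u\ge0, \tag{3}
$$

so $c_\infty=w+O(1)$. With $t=c_B$, the expected width of each interval, relative to its known-variance counterpart, is $c_B/c_\infty$ times $E\sqrt{\chi_B^2/B}$. The last factor lies in $[\sqrt{2/\pi},1]$ and tends to one as $B\to\infty$. We therefore study $c_B/c_\infty$.

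## 3 Simultaneous Bootstrap Bounds

We treat the Gaussian model first, then function-of-mean models, and finally linear functions. Full proofs are in Appendix B.

### 3.1 General Bounds

For $\delta\in(0,1)$, define

$$
B_\delta=\Big(\sqrt B+1+\sqrt{2\log(43\sqrt B/\delta)}\Big)^2 .
$$

For fixed $\delta$, the ratio $B_\delta/B$ is bounded and tends to one as $B\to\infty$. Our main result is the following.

**Theorem 3.1.** *In the Gaussian model, for every correlation matrix $R$ and all $B\ge1$, $t>0$, $\tau\ge0$ and $\delta\in(0,1)$,*

$$
P\big(M(t/\sqrt B)\le\tau\big)\le P\Big(Z_{\max}<2\tau+\sqrt{B_\delta\log(1+t^2/B)}\Big)+\delta .
$$

At $\tau=0$, the left side is the simultaneous coverage. The margin $\tau$ is used in Section 3.2. Taking $\delta<(1-\alpha)/2$ and applying (3) gives

$$
c_B^2\ \ge\ B\left[\exp\left(\frac{\big(w-\sqrt{2\log(1/\delta)}\big)_+^2}{B_\delta}\right)-1\right]. \tag{4}
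$$

Thus the critical value grows at least exponentially in $w^2/B$, whatever the dependence. A data-dependent critical value $\hat t$ does not avoid this, because coverage together with $\hat t\le t$ implies $T_{\max}\le t$.

**Proof sketch of Theorem 3.1.** *Step 1:* The function $M(\lambda)$ starts at $Z_{\max}$ and reaches zero at $T_{\max}/\sqrt B$. Its slope is $-r$, where $r=\|G\theta\|$ at the current maximizer $\theta$. We need to show that $r$ is small.

*Step 2:* Shrink $G\theta$ and lower $\theta^\top\xi$ in a suitable proportion. The maximizer still beats every competitor whose correlation with it is at least $-\varepsilon$. At most $1+1/\varepsilon$ vectors can have this property at once, since they must be pairwise correlated below $-\varepsilon$.

*Step 3:* A change of variables then shows that $(1+\lambda^2)r^2+\lambda rM(\lambda)$ has an upper tail close to that of $\chi_B^2$, as long as $M(\lambda)\ge0$. The number of targets does not appear.

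*Step 4:* This is a differential inequality for $M$. We integrate it using a potential that equals $M^2/2$ at $\lambda=0$ and approximately $(B/2)\log(1+\lambda^2)$ at $M=0$. ∎

The opposite direction is a direct consequence of Gordon's (1985, 1988) comparison inequality.

**Theorem 3.2.** *In the Gaussian model, let $t>0$, $\tau\ge0$ and $\delta\in(0,1)$ satisfy*

$$
t\sqrt{\frac{B-1}{B+t^2}}\ \ge\ w+\tau+\sqrt{2\log(1/\delta)}. \tag{5}
$$

*Then $P(M(t/\sqrt B)\le-\tau)\ge1-\delta$.*

To compare the two bounds, put

$$
L(\gamma)=\sqrt{\gamma(e^{1/\gamma}-1)},\qquad U(\gamma)=\sqrt{\frac{\gamma}{\gamma-1}},
$$

with $L(0)=\infty$, $U(\gamma)=\infty$ for $\gamma\le1$, and $L(\infty)=U(\infty)=1$.

**Corollary 3.3.** *Along any sequence of Gaussian models with $w\to\infty$ and $B/w^2\to\gamma\in[0,\infty]$,*

$$
L(\gamma)\le\liminf\frac{c_B}{c_\infty}\le\limsup\frac{c_B}{c_\infty}\le U(\gamma). \tag{6}
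$$

*For each $\gamma\in(0,\infty)$, the lower bound is attained by $R=I$, and the upper bound by sufficiently fine nets of the unit sphere. Along any sequence with $w\to\infty$,*

$$
c_B/c_\infty\to1\quad\text{if and only if}\quad B/w^2\to\infty .
$$

The extreme cases correspond to two classical constructions: Šidák's intervals and the intervals derived from Hotelling's $T^2$. Every other correlation structure lies asymptotically between them.

Appendix A gives two complements in the Gaussian model. The upper bound can be achieved without knowing $R$. For $R=I$ with unknown variances, no other rule for turning the same estimates into intervals improves on the lower bound in the worst case.

### 3.2 Function-of-Mean Models

Let $X_1,\dots,X_n$ be i.i.d. copies of $X\in\mathbb R^p$, with mean $\mu$ and covariance $\Sigma$. Take $\psi_j=g_j(\mu)$, $\hat\psi_j=g_j(\bar X)$ and $\hat\psi_j^{*b}=g_j(\bar X^{*b})$. We use the smoothness, tail and scaling conditions of Lam and Liu (2023), without their density condition.

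**Assumption 3.4.** There is a constant $K\ge1$ such that:

1. $Ee^{a^\top(X-\mu)}\le e^{K\|a\|^2/2}$ for all $a\in\mathbb R^p$, and the eigenvalues of $\Sigma$ are at least $1/K$.
2. Each $g_j$ is twice continuously differentiable, with Hessian norm at most $K$ everywhere and $\|\nabla g_j(\mu)\|\ge\sqrt p/K$.

Let $\sigma_j^2=\nabla g_j(\mu)^\top\Sigma\nabla g_j(\mu)$, and let $R$ be the correlation matrix of the variables $\nabla g_j(\mu)^\top X$. This defines $Z_{\max}$, $w$ and $c_\infty$. Write $\pi_n(t)$ for the actual simultaneous coverage of (1), and set $c_{n,B}=\inf\{t:\pi_n(t)\ge1-\alpha\}$.

**Theorem 3.5.** *Under Assumption 3.4, there is a constant $C$ depending only on $K$ with the following property. Put*

$$
\mathcal E=C\,\frac{(1+t)^3\log^{7/2}(2m)}{\sqrt n}+C(1+t)\sqrt{\frac pn}.
$$

*For all $B\ge1$, $t>0$ and $\delta\in(0,1)$,*

$$
\pi_n(t)\le P\Big(Z_{\max}<1+\sqrt{B_\delta\log(1+t^2/B)}\Big)+\delta+\mathcal E .
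$$

*If (5) holds with $\tau=1/2$, then $\pi_n(t)\ge1-\delta-\mathcal E$.*

**Corollary 3.6.** *Suppose Assumption 3.4 holds with fixed $K$, and that $w\to\infty$, $w^6\log^7m=o(n)$ and $w^2p=o(n)$. If $B/w^2\to\gamma\in[0,\infty]$, then (6) holds with $c_{n,B}$ in place of $c_B$. Neither bound can be improved. Moreover, $c_{n,B}/c_\infty\to1$ if and only if $B/w^2\to\infty$.*

Since $w^2\le2\log(2m)$, the last two growth conditions hold whenever $\log^{10}m=o(n)$ and $p\log m=o(n)$.

### 3.3 Linear Functions

For linear targets, only the one-dimensional tails matter.

**Theorem 3.7.** *Suppose each $g_j$ is affine with $\sigma_j>0$, and*

$$
E\exp\{a(g_j(X)-g_j(\mu))/\sigma_j\}\le e^{Ka^2/2}\quad\text{for all }a\in\mathbb R .
$$

*With these conditions in place of Assumption 3.4, Theorem 3.5 holds without the second term of $\mathcal E$, and Corollary 3.6 holds without any restriction on $p$.*

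## 4 Numerical Illustration

The table evaluates the limits in (6). These are values of the formulas, not simulation results.

| $B/w^2$ | 0.25 | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|
| Smallest inflation $L$ | 3.66 | 1.79 | 1.31 | 1.14 | 1.05 | 1.03 |
| Largest inflation $U$ | $\infty$ | $\infty$ | $\infty$ | 1.41 | 1.12 | 1.05 |

As $w\to\infty$, keeping the inflation below 10% requires at least $2.7w^2$ resamples under every correlation structure, and $5.8w^2$ always suffice.

## 5 Discussions and Other Connections

A bounded number of resamples costs a bounded factor in width for one target. For the simultaneous intervals (1), it costs a factor at least exponential in $w^2$ in the Gaussian model. Our constant in the exponent is sharp as $B\to\infty$, but we do not claim this for bounded $B$. The lower bound for every $R$ concerns intervals of the form (1), and rules that exploit a known structure in $R$ may do better.

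**Bootstraps with few resamples.** For a scalar target, He and Lam (2024) prove optimality of Student intervals among homogeneous unbiased intervals under a computation budget. He, Lam and Yan (2026) obtain higher-order coverage accuracy. Paul and Kuchibhotla (2026) justify order-statistic calibration with a fixed number of resamples. This does not conflict with our bound, which measures the cost of also estimating each target's scale. Li, Ertefaie and van der Laan (2026) construct simultaneous bands from a $V$-fold jackknife. The high-dimensional theory of Chernozhukov, Chetverikov and Kato (2013, 2017) concerns the full bootstrap distribution, and we borrow its smoothing technique for Theorem 3.5.

**Maxima of Student statistics.** Worsley (1994) approximates their tails for smooth random fields. The closest result to Theorem 3.1 that we know is Neeman's (2014) extension of Borell's noise stability theorem. If $R$ is entrywise nonnegative, it says that parallel half-spaces maximize $P(Y_j\in A_j\text{ for all }j)$ among sets of given Gaussian measures, where $(Y_j)$ is centered Gaussian with covariance $R\otimes I$. For such $R$, it follows that

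$$
P(T_{\max}\le t)\le P\big(\max_j\theta_j^\top\xi\le z\big)\quad\text{when}\quad P(N(0,1)\le z)=P(|t_B|\le t).
$$

This is sharper than our bound for small $B$. However, Neeman's inequality can fail under negative correlation, and passing to a nonnegatively correlated subfamily loses the sharp constant. On the sphere in $\mathbb R^d$, such a subfamily has diameter at most $\sqrt2$, so the expected maximum of $\theta^\top\xi$ over it is at most $\sqrt{d/2}$.

Our treatment of negative correlations is inspired by Talagrand's positivity principle for spin glasses (Talagrand, 2003; Panchenko, 2007). Integrating a differential inequality against an explicit solution is also familiar from that field.

**Random projections.** Gordon's escape theorem keeps $\min_j\|G\theta_j\|$ away from zero when $\sqrt B$ sufficiently exceeds $w$. Converses are known under convexity (Amelunxen et al., 2014; Thrampoulidis, Oymak and Hassibi, 2015). Theorem 3.1 gives a converse for arbitrary finite sets. Let $u=\sqrt{2\log(1/\delta)}<w$. Since $M(\lambda)>0$ implies $\min_j\|G\theta_j\|<Z_{\max}/\lambda$, with probability at least $1-3\delta$ we have

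$$
\min_j\|G\theta_j\|\le(w+u)\big(e^{(w-u)^2/B_\delta}-1\big)^{-1/2}.
$$

## Appendix A: Additional Theoretical Results

### A.1 Calibration Without Knowing the Correlations

The next result adapts the Monte Carlo test argument of Dwass (1957). Suppose $B\ge2$ and $\ell=\lfloor\alpha(B+1)\rfloor\ge1$. Let $\hat t$ be the $\ell$-th largest of

$$
T^{(b)}=\max_j\frac{\sqrt B\,|\hat\psi_j^{*b}-\hat\psi_j|}{\big(\sum_{b'\ne b}(\hat\psi_j^{*b'}-\hat\psi_j)^2\big)^{1/2}},\qquad b=1,\dots,B .
$$

**Proposition A.1.** *In the Gaussian model, the intervals (1) with $t=\hat t$ have simultaneous coverage at least $1-\alpha$ for every $R$. If $w\to\infty$ and $B/w^2\to\gamma\in(1,\infty]$, then $\hat t/c_\infty\le U(\gamma)+o_P(1)$.*

### A.2 Arbitrary Interval Rules

**Proposition A.2.** *In the Gaussian model with $R=I$, consider $m$ intervals that are arbitrary measurable functions of all the original and resample estimates. Suppose their simultaneous coverage is at least $1-\alpha$ for every $\psi\in\mathbb R^m$ and $\sigma\in(0,\infty)^m$. Then, for $t>0$ and $1\le k\le m$,*

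$$
\inf_{\psi,\sigma}P\big(\text{at least }k\text{ indices }j\text{ have interval length at most }2tS_j\big)\le\alpha+P(|t_B|\le t)^k .
$$

Suppose $m\to\infty$, $B/w^2\to\gamma\in(0,\infty)$, and $t=sw$ with $0<s<L(\gamma)$. Formula (13) below shows that the last term vanishes for some $k=o(m)$. Hence, at some parameter values, all but $o(m)$ intervals are longer than $2swS_j$ with probability at least $1-\alpha-o(1)$.

## Appendix B: Proofs

### B.1 Proof of Theorem 3.1

Let $\Theta=\{\pm\theta_1,\dots,\pm\theta_m\}$, with repetitions removed. For fixed $\lambda>0$, write

$$
H_\theta=\theta^\top\xi-\lambda\|G\theta\|,\qquad\text{so that}\qquad M(\lambda)=\max_{\theta\in\Theta}H_\theta .
$$

Conditioning on $G$ shows that the values $H_\theta$ are almost surely distinct. Let $r(\lambda)$ be the value of $\|G\theta\|$ at the maximizer, and define

$$
Q_\lambda=\big[(1+\lambda^2)r(\lambda)^2+\lambda r(\lambda)M(\lambda)\big]\,1\{M(\lambda)\ge0\}.
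$$

**Lemma B.1.** *For all $\lambda>0$, $\rho\in(0,1)$ and $v>0$,*

$$
P\big(\rho Q_\lambda>(\sqrt B+v)^2\big)\le\frac{2}{1-\rho}\,e^{-v^2/2}.
$$

*Proof.* Put $\varepsilon=(1-\rho)/(1+\rho)$. Define two sets of configurations $(\xi,G)$:

$$
A_\theta=\{H_\theta>H_{\theta'}\text{ for all }\theta'\ne\theta\},
$$

$$
D_\theta=\{H_\theta>H_{\theta'}\text{ for all }\theta'\ne\theta\text{ with }\theta^\top\theta'\ge-\varepsilon\}.
$$

If $D_\theta$ and $D_{\theta'}$ both occur for distinct vectors, then $\theta^\top\theta'<-\varepsilon$. The sum of $N$ unit vectors with this pairwise property has squared norm at most $N-\varepsilon N(N-1)$. This must be nonnegative, so $N\le1+1/\varepsilon$. Therefore

$$
\sum_{\theta\in\Theta}P(D_\theta)\le1+\frac1\varepsilon=\frac2{1-\rho}. \tag{7}
$$

Fix $a\in(0,1)$ and consider the map

$$
F_\theta(\xi,G)=\big(\xi-\rho\kappa\theta,\ G-(1-a)G\theta\theta^\top\big),\qquad\kappa=\lambda(1-a)\|G\theta\| .
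$$

It acts linearly on $G$ with determinant $a^B$, and translates $\xi$ for each fixed $G$. It is thus a bijection that multiplies Lebesgue measure by $a^B$.

The map raises $H_\theta$ by exactly $(1-\rho)\kappa$. For a vector $\theta'$ with $c=\theta^\top\theta'$, the triangle inequality shows that it raises $H_{\theta'}$ by at most $(|c|-\rho c)\kappa$. Since $|c|-\rho c\le1-\rho$ on $[-\varepsilon,1]$, we have $F_\theta(A_\theta)\subseteq D_\theta$. Changing variables gives

$$
P(D_\theta)\ge a^B\,E[e^{\Delta_\theta};A_\theta], \tag{8}
$$

where the log ratio of the Gaussian densities is

$$
\Delta_\theta=\tfrac12(1-a^2)\|G\theta\|^2+\rho\kappa\,\theta^\top\xi-\tfrac12\rho^2\kappa^2 .
$$

Abbreviate $r=r(\lambda)$ and $M=M(\lambda)$. On $A_\theta$ we have $\|G\theta\|=r$ and $\theta^\top\xi=M+\lambda r$. Using $\rho^2\le\rho$,

$$
\Delta_\theta\ge\tfrac12(1-a^2)r^2+\rho(1-a)\lambda rM+\rho\big[(1-a)-\tfrac12(1-a)^2\big]\lambda^2r^2 .
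$$

The bracket equals $(1-a^2)/2$, which is at most $1-a$. Hence $\Delta_\theta\ge\rho(1-a^2)Q_\lambda/2$ on $A_\theta\cap\{M\ge0\}$. Summing (8) over $\theta$ and using (7) yields

$$
E\big[e^{\rho(1-a^2)Q_\lambda/2};M\ge0\big]\le\frac{2}{1-\rho}\,a^{-B}.
$$

Choose $a=\sqrt B/(\sqrt B+v)$. By Markov's inequality, the probability in the lemma is at most

$$
\frac2{1-\rho}\Big(1+\frac v{\sqrt B}\Big)^Be^{-v\sqrt B-v^2/2}\le\frac2{1-\rho}e^{-v^2/2}.\qquad∎
$$

**Choice of constants.** Set

$$
u=\sqrt{2\log(43\sqrt B/\delta)},\qquad k=\sqrt B+u,\qquad\rho=\frac k{k+1},\qquad\nu=k(k+1).
$$

Then $u\ge2$, $k\ge3$, $\rho\nu=k^2$ and $B_\delta=(k+1)^2$. For $v\ge u$ we have $\sqrt B+v\le kv/u$. Lemma B.1 therefore gives, for every $\lambda>0$,

$$
E\Big(\frac{Q_\lambda}\nu-1\Big)_+
=\frac1{k^2}\int_u^\infty2(\sqrt B+v)\,P\big(\rho Q_\lambda>(\sqrt B+v)^2\big)\,dv
\le\frac{4(k+1)}{uk}e^{-u^2/2}. \tag{9}
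$$

**The potential.** For $\lambda,y\ge0$, define

$$
J(\lambda,y)=\min_{s>0}\Big\{\frac{(y+\lambda s)^2}2+\frac{s^2-\nu}2-\nu\log\frac s{\sqrt\nu}\Big\}.
$$

The last two terms have a nonnegative sum. The objective is strictly convex, and its minimizer $\bar s$ solves

$$
(1+\lambda^2)\bar s^2+\lambda\bar sy=\nu. \tag{10}
$$

Write $\bar z=y+\lambda\bar s$. Then $J$ is continuously differentiable, and

$$
\partial_yJ=\bar z,\qquad\partial_\lambda J=\bar z\bar s,\qquad J(0,y)=\frac{y^2}2,\qquad J(\lambda,0)=\frac\nu2\log(1+\lambda^2).
$$

In particular, $J$ is nondecreasing in both arguments. Its definition and (10) also give

$$
\bar z\le\sqrt{2J},\qquad\bar s\le\sqrt\nu,\qquad\lambda\bar z\bar s\le\nu. \tag{11}
$$

The first of these inequalities shows that $\sqrt{2J}$ is 1-Lipschitz in $y$.

**Integration.** Put $\lambda_0=t/\sqrt B$ and $z=2\tau+\sqrt{B_\delta\log(1+\lambda_0^2)}$. Since $M(0)=Z_{\max}$, it suffices to prove $P(\mathcal A)\le\delta$ for

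$$
\mathcal A=\{M(0)\ge z,\ M(\lambda_0)\le\tau\}.
$$

On $\mathcal A$, let $\lambda_1$ be the smaller of $\lambda_0$ and the first zero of $M$. Then $M\ge0$ on $[0,\lambda_1]$ and $M(\lambda_1)\le\tau$. Let $f(\lambda)=J(\lambda,M(\lambda))$. We have $f(0)\ge z^2/2$, whereas

$$
\sqrt{2f(\lambda_1)}\le\tau+\sqrt{\nu\log(1+\lambda_0^2)}\le z\sqrt{\frac k{k+1}} .
$$

Hence $\min(f,z^2/2)$ falls by at least $z^2/(2(k+1))$ over $[0,\lambda_1]$.

The function $M$ is piecewise linear with slope $-r(\lambda)$. So $f'=\bar z(\bar s-r)$ except at finitely many points. If $r>\bar s$, then (10) gives

$$
\frac{Q_\lambda}r=(1+\lambda^2)r+\lambda M\ge\frac\nu{\bar s}.
$$

If $r\le\bar s$, then $f'\ge0$. In both cases, $-f'\le\bar z\bar s\,(Q_\lambda/\nu-1)_+$. Wherever $f\le z^2/2$, the bounds (11) give $\bar z\bar s\le\min(z\sqrt\nu,\nu/\lambda)$. We conclude that

$$
\frac{z^2}{2(k+1)}1_{\mathcal A}\le\int_0^{\lambda_0}\min\Big(z\sqrt\nu,\frac\nu\lambda\Big)\Big(\frac{Q_\lambda}\nu-1\Big)_+d\lambda. \tag{12}
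$$

Because $z^2\ge\nu\log(1+\lambda_0^2)$, the deterministic weight in (12) has integral at most

$$
z\sqrt\nu\min(\lambda_0,1)+\nu(\log\lambda_0)_+\le\frac{z^2}{\sqrt{\log2}}+\frac{z^2}2\le2z^2 .
$$

Take expectations in (12) and apply (9). Using $(k+1)^2/k\le16k/9$ and $k/u\le\frac32\sqrt B$, we obtain

$$
P(\mathcal A)\le\frac{16(k+1)^2}{uk}e^{-u^2/2}\le43\sqrt B\,e^{-u^2/2}=\delta.\qquad∎
$$

### B.2 Proof of Theorem 3.2

We use Gordon's inequality in the following form; see Thrampoulidis, Oymak and Hassibi (2015) for the version with offsets. For a finite set $\Theta$ of unit vectors and any deterministic $h:\Theta\to\mathbb R$,

$$
E\min_\theta\{\|G\theta\|+h(\theta)\}\ge E\sqrt{\chi_B^2}+E\min_\theta\{\theta^\top\xi'+h(\theta)\},
$$

where $\xi'$ is standard normal in $\mathbb R^d$.

Apply this conditionally on $\xi$, with $\lambda=t/\sqrt B$ and $h(\theta)=-\theta^\top\xi/\lambda$. Since $E\sqrt{\chi_B^2}\ge\sqrt{B-1}$, we get

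$$
EM(\lambda)\le\sqrt{1+\lambda^2}\,w-\lambda\sqrt{B-1}.
$$

Under (5), the right side is at most $-\tau-\sqrt{2(1+\lambda^2)\log(1/\delta)}$. The function $M(\lambda)$ is $\sqrt{1+\lambda^2}$-Lipschitz in $(\xi,G)$, so Gaussian concentration completes the proof. ∎

### B.3 Proof of Corollary 3.3

Fix $s>0$ and $\delta\in(0,1)$, and put $t=sw$. Then

$$
\frac{B_\delta\log(1+t^2/B)}{w^2}\to\gamma\log(1+s^2/\gamma),
$$

where the limit means $0$ at $\gamma=0$ and $s^2$ at $\gamma=\infty$. It is less than one when $s<L(\gamma)$. Since $\delta$ is arbitrary, Theorem 3.1 and (3) then give $P(M(t/\sqrt B)\le1/2)\to0$.

When $s>U(\gamma)$, condition (5) eventually holds with $\tau=1/2$. Hence $P(M(t/\sqrt B)\le-1/2)\to1$. These two limits prove (6), because $c_\infty/w\to1$. The final equivalence follows by passing to subsequences, since $L(\gamma)>1$ for every finite $\gamma$.

For the lower extreme, take $R=I$, so that $w^2\sim2\log m$. For fixed $\lambda>0$, the Student density gives

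$$
\log P(|t_B|>\lambda\sqrt B)=-\tfrac B2\log(1+\lambda^2)+o(B). \tag{13}
$$

By independence, $T_{\max}^2/B\to e^{1/\gamma}-1$ in probability. Thus $T_{\max}/w\to L(\gamma)$.

For the upper extreme, take $B=\lceil\gamma d\rceil$ and let the vectors $\theta_j$ increase to a dense subset of the sphere in $\mathbb R^d$. Then $Z_{\max}$ increases to $\|\xi\|$. If $B<d$, then $T_{\max}$ increases to infinity almost surely. Otherwise, $T_{\max}^2/B$ increases to $\xi^\top(G^\top G)^{-1}\xi$. This has Hotelling's law $\chi_d^2/\chi_{B-d+1}^2$, with independent numerator and denominator. Choosing a fine enough finite net for each $d$ gives $w^2\sim d$ and $T_{\max}/w\to U(\gamma)$ in probability. ∎

### B.4 Proofs of Theorem 3.5, Corollary 3.6 and Theorem 3.7

Put $\lambda=t/\sqrt B$. Constants $C$ depend only on $K$ and may change between occurrences. By Theorems 3.1 and 3.2, Theorem 3.5 follows from

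$$
P(M(\lambda)\le-\tfrac12)-\mathcal E\le\pi_n(t)\le P(M(\lambda)\le\tfrac12)+\mathcal E. \tag{14}
$$

**Smoothing.** For an array $v=(v_j)_{j\le m}$ with $v_j=(z_j,x_j)\in\mathbb R\times\mathbb R^B$, write $\|v\|_*=\max_j\|v_j\|$. With $\beta=8\log(2m)$, define

$$
\mathcal M(v)=\max_j(|z_j|-\|x_j\|),\qquad
\widetilde{\mathcal M}(v)=\frac1\beta\log\sum_{j,\pm}\exp\Big\{\beta\big(\pm z_j-\sqrt{\|x_j\|^2+1/64}\big)\Big\}.
$$

Then $|\widetilde{\mathcal M}-\mathcal M|\le1/8$. Fix a smooth nonincreasing function $\phi$ equal to one on $(-\infty,0]$ and zero on $[1/4,\infty)$. For $y\in\mathbb R$, let $F(v)=\phi(\widetilde{\mathcal M}(v)-y)$.

For $i\le3$, the $i$-th partial derivatives of the log-sum-exp function have absolute sum at most $C\beta^{i-1}$. The function $x\mapsto\sqrt{\|x\|^2+1/64}$ has derivatives of orders one to three that are bounded in operator norm, uniformly in $B$. The chain rule gives, uniformly in $y$,

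$$
|DF(v)[h]|\le C\|h\|_*,\qquad|D^3F(v)[h,h,h]|\le C\beta^2\|h\|_*^3. \tag{15}
$$

Define the actual array and its Gaussian counterpart by

$$
\hat V_j=\frac{\sqrt n}{\sigma_j}\Big(\hat\psi_j-\psi_j,\ \lambda(\hat\psi_j^{*b}-\hat\psi_j)_{b\le B}\Big),\qquad V_j^0=(\theta_j^\top\xi,\lambda G\theta_j).
$$

We have $\pi_n(t)=P(\mathcal M(\hat V)\le0)$ and $\mathcal M(V^0)=M(\lambda)$. It suffices to prove $|EF(\hat V)-EF(V^0)|\le\mathcal E$, since the choices $y=1/8$ and $y=-3/8$ then give (14).

**The resampling weights.** Let $W_i^b$ count the occurrences of $X_i$ in resample $b$. Put $a_i=(W_i^b-1)_{b\le B}$ and $\Gamma=n^{-1}\sum_ia_ia_i^\top$. Then $\sum_ia_i=0$ and $E\|a_i\|^3\le CB^{3/2}$.

The variable $n\Gamma_{bb}$ is twice the number of pairs of draws in resample $b$ that select the same index. The indicators of these events are pairwise independent, so $n\Gamma_{bb}$ has mean $n-1$ and variance at most $2n$. For $b\ne b'$, independence gives $E\Gamma_{bb'}^2=(n-1)/n^2$. It follows that

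$$
E\|\Gamma-I\|_F+E|\operatorname{tr}(\Gamma-I)|\le CB/\sqrt n. \tag{16}
$$

**Linearization.** Put $Y_{ij}=\nabla g_j(\mu)^\top(X_i-\mu)/\sigma_j$ and

$$
V_j=n^{-1/2}\sum_iY_{ij}(1,\lambda a_i).
$$

Since $\sigma_j^2\ge p/K^3$, the first-order Taylor remainder of $\sqrt n\,g_j(x)/\sigma_j$ about $\mu$ is at most $C\sqrt{n/p}\,\|x-\mu\|^2$, for every $j$. Therefore

$$
\|\hat V-V\|_*\le C\sqrt{\frac np}\Big[(1+t)\|\bar X-\mu\|^2+t\Big(\frac1B\sum_b\|\bar X^{*b}-\mu\|^4\Big)^{1/2}\Big].
$$

Given the weights, $\bar X^{*b}-\mu$ is sub-Gaussian with variance proxy $K(1+\Gamma_{bb})/n$. Thus $E\|\bar X^{*b}-\mu\|^4\le C(p/n)^2$. Also $E\|\bar X-\mu\|^2\le Cp/n$. By (15),

$$
|EF(\hat V)-EF(V)|\le C(1+t)\sqrt{p/n}. \tag{17}
$$

**Gaussian replacement.** The vectors $(Y_{ij})_{j\le m}$ are i.i.d. and centered, with covariance $R$ and uniformly sub-Gaussian coordinates. Hence $E\max_j|Y_{ij}|^3\le C\log^{3/2}(2m)$, and the same holds for a $N(0,R)$ vector.

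Condition on the weights and replace these vectors one at a time by independent $N(0,R)$ vectors. Call the resulting array $V^\Gamma$. In each replacement, the Taylor terms of order at most two have equal expectations. By (15),

$$
|EF(V)-EF(V^\Gamma)|\le\frac{C\beta^2\log^{3/2}(2m)}{n^{3/2}}\sum_iE\|(1,\lambda a_i)\|^3\le\frac{C(1+t)^3\log^{7/2}(2m)}{\sqrt n}. \tag{18}
$$

**Removing $\Gamma$.** Because $\sum_ia_i=0$, we can realize $V_j^\Gamma=(\theta_j^\top\xi,\lambda\Gamma^{1/2}G\theta_j)$, with $(\xi,G)$ independent of $\Gamma$. The map $s\mapsto\sqrt{s+1/64}$ is 4-Lipschitz on $[0,\infty)$, so

$$
|F(V^\Gamma)-F(V^0)|\le C\lambda^2\max_j|(G\theta_j)^\top(\Gamma-I)G\theta_j| .
$$

Given $\Gamma$, each quadratic form has mean $\operatorname{tr}(\Gamma-I)$ and, after centering, sub-exponential norm at most $C\|\Gamma-I\|_F$. The maximal inequality for sub-exponential variables and (16) give

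$$
|EF(V^\Gamma)-EF(V^0)|\le Ct^2\log(2m)/\sqrt n. \tag{19}
$$

Adding (17)–(19) proves (14), and hence Theorem 3.5.

Under the growth conditions of Corollary 3.6, $\mathcal E\to0$ at $t=sw$ for each fixed $s$. The two probability limits in Appendix B.3, together with (14), prove (6) for $c_{n,B}$ and the stated equivalence.

For sharpness, take either extreme family from Appendix B.3, with $X\sim N(0,I_d)$ and $g_j(x)=\sqrt d\,\theta_j^\top x$. For a fixed family and fixed $B$, the array $\hat V$ has the law of $V^\Gamma$, which converges to that of $V^0$ as $n\to\infty$. Letting $n$ grow fast enough along the sequence gives the same extreme limits.

Under the conditions of Theorem 3.7, $\hat V=V$, so the error (17) is absent. The remaining steps use only the sub-Gaussian bounds on the variables $Y_{ij}$. ∎

### B.5 Proof of Proposition A.1

Append $\xi^\top$ to $G$ as row zero, and call the resulting matrix $\tilde G$. The variables

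$$
\tilde T_b=\max_j\frac{\sqrt B\,|(\tilde G\theta_j)_b|}{\big(\sum_{b'\in\{0,\dots,B\}\setminus\{b\}}(\tilde G\theta_j)_{b'}^2\big)^{1/2}},\qquad b=0,\dots,B,
$$

are exchangeable. They satisfy $\tilde T_0=T_{\max}$ and $\tilde T_b\le T^{(b)}$ for $b\ge1$. If $T_{\max}>\hat t$, then fewer than $\ell$ of $\tilde T_1,\dots,\tilde T_B$ are at least $\tilde T_0$. This event has probability at most $\ell/(B+1)\le\alpha$.

Each $T^{(b)}$ is distributed as $\sqrt{B/(B-1)}$ times the statistic $T_{\max}$ with $B-1$ resamples. By Markov's inequality,

$$
P(\hat t>sw)\le\frac B\ell P(T^{(1)}>sw)\le\frac2\alpha P(T^{(1)}>sw).
$$

For $s>U(\gamma)$, the right side tends to zero by Appendix B.3. ∎

### B.6 Proof of Proposition A.2

We use the classical device of approximating an invariant prior. Rescale so that $n=1$ in (2), and write $Z_j=\theta_j^\top\xi$ and $x_j=G\theta_j$. For $A>1$, draw all parameters independently, with $\log\sigma_j$ uniform on $[0,\log A]$ and $\psi_j$ uniform on $[-A^2,A^2]$. The observed estimates are equivalent to

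$$
u_j=\frac{x_j}{\|x_j\|},\qquad l_j=\log\sigma_j+\log\|x_j\|,\qquad\hat\psi_j=\psi_j+\sigma_jZ_j .
$$

Given $(Z_j,x_j)_j$, the total variation distance between the law of $(l_j,\hat\psi_j)_j$ and the prior law of $(\log\sigma_j,\psi_j)_j$ is at most

$$
\sum_j\Big(\frac{|\log\|x_j\||}{\log A}+\frac{|Z_j|}{2A}\Big).
$$

Its expectation tends to zero as $A\to\infty$. The pivots $T_j=(\hat\psi_j-\psi_j)/S_j=\sqrt BZ_j/\|x_j\|$ are i.i.d. $t_B$ and independent of $(u_j)_j$. Up to a vanishing total variation error, they are therefore independent of all the observed estimates.

Under this independence, condition on the estimates. An interval of length at most $2tS_j$ contains $\psi_j=\hat\psi_j-T_jS_j$ with probability at most $P(|t_B|\le t)$, because the Student density is symmetric and unimodal. These coverage events are conditionally independent over $j$. Thus the probability of simultaneous coverage together with at least $k$ such intervals is at most $P(|t_B|\le t)^k+o(1)$.

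Noncoverage has probability at most $\alpha$. Adding the two probabilities, bounding the infimum over parameters by the prior average, and letting $A\to\infty$ proves the claim. ∎
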